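# The Cost of Conditioning on Null-Sufficient Statistics in Multiple Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $m$ independent two-sample testing problems, with i.i.d. observations in each sample and no parametric model. Conditioning on the pooled observations removes the unknown null distributions and leads to permutation procedures for the false discovery rate (FDR). We determine the worst-case cost of this step. A procedure is called conditional if it is valid given the pooled observations of the true nulls, whatever the remaining data may be. Every procedure that controls the FDR with $n$ observations per sample has a conditional version, at the same level, that uses $O(n\sqrt m)$ observations per sample. Under every configuration of densities it reproduces the original procedure, applied to a subsample, with probability at least $1-\varepsilon$. The constant depends only on $\varepsilon$ and the level, and the proof is nonconstructive. The order $n\sqrt m$ is necessary. On a suitable finite sample space a simple valid procedure rejects all $m$ false nulls, while every conditional procedure with $o(n\sqrt m)$ observations has average power at most its level plus $o(1)$. Even for $2\times2$ tables, matching the number of discoveries can require order $nm^{1/4}$ observations.

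## 1 Introduction

An experiment that compares two tissues across thousands of genes has thousands of unknown null distributions. Signorovitch (2007) proposed to deal with them by conditioning on *null-sufficient statistics*, given which the null law of each gene is known. Conditioning provides an identifiable upper bound on the false discovery rate (FDR) of any rejection region, and he characterized the regions that are optimal subject to this bound. When no parametric model is assumed, the natural null-sufficient statistic is a gene's pooled set of measurements, and conditioning amounts to permuting tissue labels.

Optimality subject to the bound leaves a basic question open. How much better could one do by controlling the FDR without conditioning?

An example shows that something is at stake. Suppose that each of 10,000 genes is scored on every array for a rare event, with equally many arrays from each tissue. Exactly 1,000 genes show the event, each on a single array, and these events are divided evenly between the tissues. Given the pooled measurements, such data are entirely typical of the global null.

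The data are nevertheless informative. A null gene that shows the event in one tissue with probability $\pi$ shows it in both with probability $\pi^2$. For 10,000 null genes to produce 1,000 affected genes on average, the mean of $\pi$ must be at least $0.05$. We would then expect at least 25 genes with events in both tissues, and there are none. Section 6 gives a procedure with FDR at most $0.1$ that reports all 1,000 genes. Its evidence comes from combining the independence of the arrays across genes, and conditioning discards it.

This paper measures the loss in units of sample size, for independent genes in the nonparametric two-sample model of Section 2. The worst-case factor is of order $\sqrt m$, where $m$ is the number of genes.

Section 3 shows that every valid procedure nearly obeys Signorovitch's conservative constraint if the constraint is computed from a large multiple of $\sqrt m$ times as many arrays. Section 4 contains the main result: with this many arrays, every valid procedure has a conditional version that rarely departs from it. Section 5 shows that the factor $\sqrt m$ cannot be reduced, and Section 6 shows that a polynomial loss already occurs for binary data. Earlier work is reviewed in Section 7 and limitations are discussed in Section 8. Proofs are in the Appendix.

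## 2 The Nonparametric Setting

Measurements take values in a standard Borel space $\mathcal X$ with a $\sigma$-finite reference measure, such as Lebesgue or counting measure. The data $Y_i\in\mathcal X^{2N}$ for gene $i$ consist of $N$ measurements from $F_i$ in the first tissue and $N$ from $G_i$ in the second. All $2Nm$ measurements are independent.

A *configuration* $\theta=(F_i,G_i)_{i\le m}$ is any choice of distributions having densities. We write $P_\theta$ for the law of $Y=(Y_1,\dots,Y_m)$. Gene $i$ is null if $F_i=G_i$. In a *hierarchical model* the pairs $(F_i,G_i)$ are themselves i.i.d.

A procedure $R$ is a possibly randomized rule that reports a subset of the genes. For a set $I$ of genes let

$$\mathrm{FDP}(R,I)=\frac{|R\cap I|}{1\vee|R|}.$$

Fix $0<\alpha<1$. We call $R$ *distribution-free at level $\alpha$* if

$$E_\theta\,\mathrm{FDP}(R,I)\le\alpha\quad\text{whenever all genes in } I \text{ are null under }\theta. \tag{1}$$

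This is ordinary finite-sample FDR control. Nothing else is required of $R$. It may estimate null frequencies, learn test statistics from other genes, or be tailored to a particular alternative.

Let $S_i$ be the multiset of the $2N$ measurements of gene $i$. For a null gene, $Y_i$ given $S_i$ is a uniformly random arrangement, so $S_i$ is null-sufficient. Let $\mathcal G_I$ be the group that permutes the $2N$ measurements of each gene in $I$ separately and fixes the other genes. We call $R$ *conditional at level $\alpha$* if

$$\frac1{|\mathcal G_I|}\sum_{\sigma\in\mathcal G_I}E\,\mathrm{FDP}\{R(\sigma y),I\}\le\alpha\quad\text{for every } I \text{ and every data set } y, \tag{2}$$

where the expectation is over the randomization in $R$.

Thus the FDR is controlled given $(S_i)_{i\in I}$ and the data of the remaining genes. Equivalently, it is controlled whenever the genes are independent and the null genes are exchangeable, whatever the laws of the other genes. The procedure of Benjamini and Hochberg (1995), applied to gene-wise permutation p-values, is one example.

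We compare conditional procedures that use $N$ arrays per tissue with distribution-free procedures that use $n\le N$. Let $Y^{(n)}$ be obtained by drawing $n$ of the $N$ measurements without replacement, in random order, independently for every gene and tissue. Under $P_\theta$ it has the law of an experiment with $n$ arrays per tissue. In Sections 3 and 4 we assume $N\ge4n$ and put

$$B=\lfloor N/(4n)\rfloor .$$

## 3 The Conservative Constraint

Consider a hierarchical model, and let $f$ be the marginal density of one gene's $2N$ measurements. Let $\bar f(y)$ and $q(y)$ be the average and the minimum of $f$ over all rearrangements of $y$.

Following Storey *et al.* (2004), Signorovitch (2007, Section 4) bounds the null frequency given $S=s$ by the ratio of the actual to the null conditional probability of a set $\Lambda(s)$. The best choice here is the least likely arrangement, which gives $\pi_0^u=q/\bar f$. The corresponding bound on the probability that a gene with data $y$ is null is

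$$u(y)=q(y)/f(y).$$

His conservatively optimal regions maximize the number of rejections subject to a bound on the average of $u$ over the region. This constraint is sufficient for error control in a fixed region. Our first result gives a sense in which it is also necessary.

**Theorem 1** *Let $R$ be distribution-free at level $\alpha$ for $n$ arrays per tissue. In every hierarchical model,*

$$E\left[\frac{\sum_{i\in R(Y^{(n)})}u(Y_i)}{1\vee|R(Y^{(n)})|}\right]\le\alpha+\frac{\sqrt m}{B}.$$

The measure $q$ is exchangeable, but it need not be a mixture of null laws. This is why an unconditional procedure can sometimes ignore it. The proof shows that after subsampling and normalization, $q$ is close to a mixture of null laws, with an error in relative entropy of order $(n/N)^2$. Errors of this size cannot be detected with many fewer than $(N/n)^2$ genes.

## 4 Conditional Versions of Arbitrary Procedures

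The next theorem needs no hierarchical model. It provides one conditional procedure that works for all configurations simultaneously. The procedure applies $R$ to a subsample and uses the full data only to decide whether to release the result.

**Theorem 2** *Let $R$ be distribution-free at level $\alpha$ for $n$ arrays per tissue. There is a measurable function $t$ of the data from $N$ arrays per tissue, with values in $[0,1]$, such that*

a. *the procedure $R^*$ that reports $R(Y^{(n)})$ with probability $t(Y)$, and otherwise reports nothing, is conditional at level $\alpha$, and*

b. *for every configuration $\theta$,*

$$P_\theta\{R^*\ne R(Y^{(n)})\}\le E_\theta\{1-t(Y)\}\le\frac{4\sqrt{m+\log B}}{\alpha B}. \tag{3}$$

*The same holds if $\mathrm{FDP}$ is replaced in (1) and (2) by any loss with values in $[0,1]$ that vanishes when nothing is reported.*

For fixed $\alpha$, the bound (3) tends to zero whenever $N/(n\sqrt m)\to\infty$. It does not depend on $\mathcal X$, on $\theta$ or on the complexity of $R$.

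Because $R^*$ returns the same list as $R$ with high probability, it inherits every measure of performance with values in $[0,1]$, up to the error (3). The last sentence of the theorem covers the familywise error rate and exceedance probabilities of the false discovery proportion.

Fewer arrays suffice if the non-null genes are known to be few.

**Corollary 1** *Let $1\le s\le m$. Suppose that only configurations with at most $s$ non-null genes are allowed, and that (1) and (2) are imposed only for $|I|\ge m-s$. Then Theorem 2 holds with $m$ replaced in (3) by $2s\log(em/s)$.*

## 5 The Two-Sample Multinomial Problem

We now show that the factor $\sqrt m$ is needed even if the conditional procedure is asked only to match the power of its competitor. Put $c=\alpha/\{8\log(1/\alpha)\}$, suppose $m\ge2/c$, and take

$$\mathcal X=\{1,\dots,L\},\qquad L=2n^2\lfloor cm/2\rfloor .$$

With $n$ arrays per tissue, let $R$ report all $m$ genes if no gene has a value that occurs in both tissues. Otherwise let it report nothing.

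Consider the hierarchical model in which $F_i$ is uniform on a uniformly random half of $\mathcal X$, and $G_i$ is uniform on the other half.

**Theorem 3**

a. *$R$ is distribution-free at level $\alpha$. It remains valid if the data of the non-null genes have arbitrary laws.*

b. *In the hierarchical model above, $R$ makes $m$ true discoveries with probability one.*

c. *In the same model, every conditional level-$\alpha$ procedure $R^*$ with $N$ arrays per tissue satisfies*

$$E|R^*|\le\alpha m+\frac4c\Big(\frac Nn\Big)^2 .$$

When $N=o(n\sqrt m)$, no conditional procedure improves asymptotically on the average power of the rule that ignores the data and rejects everything with probability $\alpha$. By part (a), the advantage of $R$ does not come from assumptions about the alternatives. It comes only from the null measurements being i.i.d. and not merely exchangeable.

The example also shows that $\pi_0^u$ can be far from the tightest identifiable bound in the nonparametric model. Every null law on $\mathcal X$ produces matches between tissues with positive probability, so the null frequency is identified as zero. Yet the mean of $\pi_0^u$ is $\int q\ge1-2N^2/L$, because $f$ is constant on sequences without repeated values.

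Theorems 2 and 3 together determine the cost of conditioning.

**Corollary 2** *Fix $0<\varepsilon<1-\alpha$. Let $N^*(n,m)$ be the least $N$ with the following property. On every sample space, for every distribution-free level-$\alpha$ procedure with $n$ arrays per tissue, there is a conditional level-$\alpha$ procedure with $N$ arrays per tissue whose expected number of true discoveries is smaller by at most $\varepsilon m$ under every configuration. Then*

$$c_1\,n\sqrt m\le N^*(n,m)\le c_2\,n\sqrt m$$

*for all $n\ge1$ and $m\ge2/c$, where $c_1,c_2>0$ depend only on $\alpha$ and $\varepsilon$.*

## 6 The Two-Sample Binary Problem

Now let $\mathcal X=\{0,1\}$, and call a 1 an event. Each gene gives a $2\times2$ table, and conditioning on $S_i$ fixes its margins, as in Fisher's exact test. Suppose $m\ge16/\alpha^2$ and put $r=\sqrt m/\alpha$.

With $n$ arrays per tissue, let $D$ be the set of genes with at least one event. Let $R$ report $D$ if $|D|\ge r$ and no gene has events in both tissues. Otherwise let it report nothing.

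Consider the hierarchical model in which a fair coin selects one tissue for each gene. Events occur in that tissue with probability $p$ per array, where $1-(1-p)^n=2r/m$. They never occur in the other tissue.

**Theorem 4**

a. *$R$ is distribution-free at level $\alpha$. It remains valid if the data of the non-null genes have arbitrary laws.*

b. *In the hierarchical model above, $R$ makes at least $r$ true discoveries with probability at least $1-2/r$.*

c. *In the same model, every conditional level-$\alpha$ procedure $R^*$ with $N\ge n$ arrays per tissue satisfies, for all $x>0$,*

$$P(|R^*|\ge x)\le\alpha+\frac{8(N/n)^2}{\alpha^2x},\qquad P\{R^*=R(Y^{(n)})\ne\emptyset\}\le\alpha+\frac{16\,N/n}{\alpha\sqrt m}.$$

For fixed $\alpha$, a conditional procedure therefore needs at least order $nm^{1/4}$ arrays to make, with high probability, even a fixed fraction of $r$ discoveries. It needs order $n\sqrt m$ arrays to reproduce the list given by $R$. So the sample size in Theorem 2 has the optimal order already for binary data.

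## 7 Connections to Other Optimality Results

For a single hypothesis, Lehmann and Stein (1949) showed that optimal testing of exchangeability coincides with optimal *similar* testing of the i.i.d. hypothesis. Hoeffding (1952) and Chung and Romano (2013) proved that permutation tests match classical tests asymptotically for regular statistics. Kim *et al.* (2022) proved minimax rate optimality in several multinomial and density problems. These results suggest that permuting costs little. Corollary 2 shows that, in the worst case, this does not carry over to FDR control.

Pooling permuted statistics across genes goes back at least to SAM (Tusher *et al.* 2001). Barber and Samworth (2025) obtained finite-sample FDR bounds for such pooling. Ignatiadis and Roquain (2026) allow the statistic to be learned from null-sufficient statistics, and they match an oracle in a sparse Gaussian regime. The permutation versions of these guarantees have the form (2), so our lower bounds apply to them at their guaranteed levels. We know of no earlier result that compares conditional procedures with all FDR-controlling procedures under all configurations.

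The closest result in spirit concerns prediction. Vovk (2025) shows that a predictor valid for i.i.d. data can be replaced by one valid for exchangeable data, with limited loss. His argument, like ours, examines averages over permutation orbits.

The finite de Finetti theorem of Diaconis and Freedman (1980), applied gene by gene, makes $R(Y^{(n)})$ nearly conditional when $N\gg n^2m$. Reaching $n\sqrt m$ takes two further steps.

The first is to withhold the list on orbits that are implausible under the model. We find these orbits by a minimax argument in the manner of Le Cam and Kraft (Kraft 1955).

The second is to approximate the law on the remaining orbits, which has relative entropy $O(m)$, on average, with respect to a mixture of product laws. Comparison with a fixed product law, as in Csiszár (1984), would give an error of order $mn/N$. Lemma 1 gives order $m(n/N)^2$. Its proof adapts the conditioning, or pinning, argument of Montanari (2008) and Raghavendra and Tan (2012), which Berta *et al.* (2024) used for finite de Finetti theorems. The comparison of permuted and independent labels in Lemma 2 is related to that of Chung and Romano (2013).

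The examples also have familiar ingredients. Section 5 uses collision counts, as in Batu *et al.* (2013). Section 6 uses a Cauchy–Schwarz inequality of the kind behind Chao's (1984) bound on the number of species.

## 8 Discussion

For independent two-sample problems, conditioning on the pooled measurements can be compensated by a factor of order $\sqrt m$ in the number of arrays, and in general by no smaller factor. In both examples the loss concerns genes that carry no conditional evidence of their own. They can be reported because the experiment as a whole shows that few of them are null.

The results have three limitations. First, the function $t$ is obtained from a minimax theorem, and we give no efficient way to compute it.

Second, the lower bounds use the fact that (2) places no restriction on the non-null genes, as is usual for permutation procedures. If a conditional procedure may assume that these genes are i.i.d. within each tissue, Theorem 2 still applies, but we have not proved a matching lower bound.

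Third, we do not treat dependent genes, or competitors that are valid only in a parametric family such as the Gaussian linear model.

## 9 Appendix

We identify measures with their densities and write $Q\varphi=\int\varphi\,dQ$. Relative entropy is denoted by $\mathrm{KL}$.

**Lemma 1** *Consider random variables arranged in $2B$ blocks. Each block contains $n_j$ variables of class $j$, for finitely many classes $j$. Suppose that their joint law $\mu$ is invariant under all permutations within each class, and that*

$$\mu\le e^{K}\int\bigotimes_jF_{j,w}^{\otimes2Bn_j}\,d\Pi(w)$$

*for a probability measure $\Pi$ and distributions $F_{j,w}$ having densities. Then the law $\mu_1$ of one block satisfies*

$$\mathrm{KL}(\mu_1\,\|\,\nu)\le K/B^2$$

*for some mixture $\nu$ of products $\bigotimes_jH_j^{\otimes n_j}$ of distributions having densities.*

**Proof of Lemma 1.** Let $\rho\le e^K$ be the density of $\mu$ with respect to the displayed mixture. We may take $\rho$ invariant under permutations within classes. Give $(W,X)$ the joint law

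$$\rho(x)\,\Pi(dw)\bigotimes_jF_{j,w}^{\otimes2Bn_j}(dx).$$

Then $X\sim\mu$, and the law of $X$ given $W$ is still invariant.

For $0\le b<2B$, let $\mathcal F_b$ be generated by $W$ and the first $b$ blocks. Let $M_b$ be the conditional law of block $b+1$ given $\mathcal F_b$. Let $H_{j,b}$ be the conditional law of a class-$j$ variable outside the first $b$ blocks. By invariance, $H_{j,b}$ is the same for all such variables. Put

$$k_b=E\,\mathrm{KL}\Big(M_b\,\Big\|\bigotimes_jF_{j,W}^{\otimes n_j}\Big),\qquad a_b=\sum_jn_j\,E\,\mathrm{KL}(H_{j,b}\,\|\,F_{j,W}).$$

The chain rule gives

$$\sum_{b=0}^{2B-1}k_b\le E\log\rho(X)\le K. \tag{4}$$

The marginals of $M_b$ are the $H_{j,b}$, so

$$k_b-a_b=E\,\mathrm{KL}\Big(M_b\,\Big\|\bigotimes_jH_{j,b}^{\otimes n_j}\Big)\ge0. \tag{5}$$

In particular $a_b<\infty$, and the $H_{j,b}$ have densities almost surely.

We next claim that

$$k_b\le a_{b+1},\qquad 0\le b\le2B-2. \tag{6}$$

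Order the variables in block $b+1$. By the chain rule, $k_b$ is a sum with one term for each variable. For a variable of class $j$, this term is the expected divergence from $F_{j,W}$ of its conditional law given $\mathcal F_b$ and its predecessors in the block. By invariance, we may replace the variable by a class-$j$ variable in block $b+2$ without changing that conditional law. Conditioning further on all of block $b+1$ can only increase the expected divergence, by convexity. The term is therefore at most $E\,\mathrm{KL}(H_{j,b+1}\|F_{j,W})$. Summing proves (6).

By (5) and (6), the sequence $a_b$ is nondecreasing. Hence (4) gives

$$Ba_B\le\sum_{b=B}^{2B-1}k_b\le K,$$

and so

$$\sum_{b=0}^{B-1}(k_b-a_b)\le\sum_{b=0}^{B-1}(a_{b+1}-a_b)\le a_B\le K/B.$$

Choose $b<B$ with $k_b-a_b\le K/B^2$, and let $\nu=E\bigotimes_jH_{j,b}^{\otimes n_j}$. Since $EM_b=\mu_1$, the result follows from (5) and the joint convexity of relative entropy. $\square$

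For the next lemma and the proofs of Theorems 1 and 2, let $R$ be distribution-free at level $\alpha$ for $n$ arrays per tissue. Define

$$\ell_I(y)=E\,\mathrm{FDP}\{R(y^{(n)}),I\},$$

averaging over the subsample and the randomization in $R$.

Let $\mathcal W$ be the group that permutes measurements separately within each gene and tissue. Both $\ell_I$ and $P_\theta$ are $\mathcal W$-invariant. Call a function or set *$I$-symmetric* if it is invariant under $\mathcal W$ and $\mathcal G_I$. If $P$ is a mixture of laws $P_\theta$, let $P_I$ be its average over $\mathcal G_I$. Then $P_I$ is $I$-symmetric.

**Lemma 2** *Let $P$ be a mixture of laws $P_\theta$, and let $0<\eta\le1$. For each $I\subseteq\{1,\dots,m\}$, let $Q_I$ be an $I$-symmetric measure with $Q_I\le P_I/\eta$. If the masses of the $Q_I$ sum to at most one, then*

$$\sum_IQ_I(\ell_I-\alpha)\le\frac{\sqrt{m+\log(1/\eta)}}{B}.$$

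**Proof of Lemma 2.** Retain the first $2Bn$ measurements from each tissue. This leaves $k=4Bn\le N$ positions per gene.

Averaging a gene's law over all permutations assigns $N$ labels $F_i$ and $N$ labels $G_i$ to its $2N$ positions at random. A given pattern of labels on the retained positions, with $h$ labels $F_i$, has probability

$$\frac{\binom{2N-k}{N-h}}{\binom{2N}N}=2^{-k}\,\frac{\Pr\{\mathrm{Bin}(2N-k,\frac12)=N-h\}}{\Pr\{\mathrm{Bin}(2N,\frac12)=N\}}\le2\cdot2^{-k}.$$

Indeed, the numerator in the middle expression is at most $(2N-k)^{-1/2}\le N^{-1/2}$, and the denominator is at least $1/(2\sqrt N)$. The law of the retained measurements of this gene is therefore at most $2\{(F_i+G_i)/2\}^{\otimes k}$.

Treat the retained measurements of each gene in $I$ as one class. Treat those of every other gene as two classes, one for each tissue. Form $2B$ blocks, each with $n$ measurements per gene and tissue.

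Let $w_I$ be the mass of $Q_I$, and omit sets with $w_I=0$. The law of the retained measurements under $Q_I/w_I$ satisfies the conditions of Lemma 1 with

$$K_I=\log\frac{2^m}{\eta w_I}.$$

By $\mathcal W$-invariance, one block has the same law as $Y^{(n)}$. The mixture $\nu$ in Lemma 1 consists of $n$-array experiments in which every gene in $I$ is null. By (1), the expected loss of $R$ under $\nu$ is at most $\alpha$. Pinsker's inequality now gives

$$Q_I(\ell_I-\alpha)\le w_I\sqrt{K_I/2}\,/B.$$

Write $w=\sum_Iw_I\le1$. There are $2^m$ sets $I$, so

$$\sum_Iw_I\log(1/w_I)\le w\log(2^m/w)\le m\log2+1/e.$$

By the Cauchy–Schwarz inequality,

$$\Big(\sum_Iw_I\sqrt{K_I/2}\Big)^2\le\frac12\sum_Iw_IK_I\le\frac{2m\log2+1/e+\log(1/\eta)}2\le m+\log(1/\eta). \tag{7}$$

This proves the lemma. $\square$

**Proof of Theorem 1.** Take $P=f^{\otimes m}$ and

$$Q_I(y)=\prod_{i\in I}q(y_i)\prod_{i\notin I}\{f(y_i)-q(y_i)\}.$$

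These measures are $I$-symmetric and sum to $P$. They satisfy $Q_I\le P_I$, since $q\le\bar f$.

The ratio $Q_I(y)/P(y)$ is the probability of obtaining the set $I$ when each gene $i$ is included independently with probability $u(y_i)$. Thus $\sum_IQ_I\ell_I$ is the expectation in the theorem. Apply Lemma 2 with $\eta=1$. $\square$

**Proof of Theorem 2.** Let $\mathcal T$ be the set of $\mathcal W$-invariant functions with values in $[0,1]$, regarded as elements of $L^\infty$ of the product reference measure. It is convex and weak-\* compact.

Let $\mathcal K$ consist of all pairs $(P,Q)$ in which $P$ is a finite mixture of laws $P_\theta$, and $Q=(Q_I)$ is a family of nonnegative $I$-symmetric densities of total mass at most one. This set is convex. Define

$$\Psi(t;P,Q)=P(1-t)+\sum_IQ_I(t\ell_I-\alpha).$$

Sion's (1958) theorem implies that minimum and supremum may be interchanged for a function that is affine and continuous in each argument, when both sets are convex and the minimum is over a compact set. Using the weak-\* topology on $\mathcal T$ and the $L^1$ topology on $\mathcal K$, we obtain

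$$\min_{\mathcal T}\sup_{\mathcal K}\Psi=\sup_{\mathcal K}\min_{\mathcal T}\Psi. \tag{8}$$

To bound the right side, fix $(P,Q)$ and put $\eta=1/B$. Let

$$A_I=\{y:Q_I(y)>P_I(y)/\eta\},$$

and let $t_0$ be the indicator of the complement of $\bigcup_IA_I$. Each $A_I$ is $I$-symmetric, so $t_0\in\mathcal T$ and

$$P(A_I)=P_I(A_I)\le\eta\,Q_I(A_I).$$

Summing over $I$ gives $P(1-t_0)\le\eta$.

The restrictions $Q_I'$ of $Q_I$ to $A_I^c$ satisfy the conditions of Lemma 2, and

$$Q_I(t_0\ell_I-\alpha)\le Q_I'(\ell_I-\alpha).$$

Consequently

$$\Psi(t_0;P,Q)\le\frac{1+\sqrt{m+\log B}}B\le\delta,\qquad\text{where }\ \delta=\frac{2\sqrt{m+\log B}}B.$$

By (8), there is a single $t_1\in\mathcal T$ with $\Psi(t_1;P,Q)\le\delta$ throughout $\mathcal K$. Choose an everywhere $\mathcal W$-invariant version of it. Taking $Q=0$ gives

$$E_\theta(1-t_1)\le\delta\quad\text{for every }\theta.$$

Since $P(1-t_1)\ge0$, we also have $Q_I(t_1\ell_I)\le\alpha+\delta$ for every $I$ and every $I$-symmetric probability density $Q_I$.

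Let $Z_I$ be the set on which the $\mathcal G_I$-average of $t_1\ell_I$ exceeds $\alpha+\delta$. It is $I$-symmetric. If it had positive reference measure, it would support an $I$-symmetric probability density, contradicting the last inequality. Redefine $t_1$ to be zero on the null set $\bigcup_IZ_I$. The $\mathcal G_I$-average of $t_1\ell_I$ is now at most $\alpha+\delta$ at every data set, for every $I$.

Finally put $t=\alpha t_1/(\alpha+\delta)$. The expected loss of $R^*$ at $y$ is $t(y)\ell_I(y)$, so (2) holds. Moreover,

$$E_\theta(1-t)\le\delta+\delta/\alpha\le2\delta/\alpha,$$

which is (3). Here and in Lemma 2, we used only that the loss lies in $[0,1]$ and vanishes on the empty list. $\square$

**Proof of Corollary 1.** Restrict the configurations and the sets $I$ in the preceding argument as stated. Permuting a null gene leaves its law unchanged, so the factor $2^m$ in $K_I$ becomes $2^s$. There are at most $(em/s)^s$ sets $I$. The experiments supplied by Lemma 1 have all genes in $I$ null, and so are allowed.

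The numerator in (7) becomes

$$s\log2+s\log(em/s)+1/e+\log(1/\eta).$$

Half of this is at most $2s\log(em/s)+\log(1/\eta)$. The rest of the proof is unchanged. $\square$

Both lower bounds use the following observation. Suppose that $J$ is a random set of genes and that, given $J$, the genes are independent and those outside $J$ are exchangeable. Averaging (2) with $I=J^c$ shows that every conditional level-$\alpha$ procedure satisfies

$$E\,\frac{|R^*\setminus J|}{1\vee|R^*|}\le\alpha. \tag{9}$$

**Proof of Theorem 3.** Consider a null gene with common distribution $H$. Split each symbol $x$ into $\lceil LH(x)\rceil$ equally likely subsymbols. There are at most $2L$ subsymbols, and their probabilities $h_l$ are at most $1/L$. Thus $v=\sum_lh_l^2$ lies between $1/(2L)$ and $1/L$.

Let $Z$ count the pairs of measurements, one from each tissue, with the same subsymbol. Then $EZ=n^2v$. Since $L\ge2n^2$,

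$$EZ^2\le n^2v+2n^3\sum_lh_l^3+n^4v^2\le n^2v\Big(1+\frac{2n}L+\frac{n^2}L\Big)\le4n^2v.$$

A match between tissues therefore has probability at least $(EZ)^2/EZ^2\ge n^2/(8L)$.

If at most $\alpha m$ genes are null, the false discovery proportion of $R$ is at most $\alpha$. Otherwise the probability that $R$ reports anything is at most

$$\exp\{-\alpha mn^2/(8L)\}\le\exp\{-\alpha/(8c)\}=\alpha.$$

This proves (a). Part (b) holds because $F_i$ and $G_i$ have disjoint supports.

For (c), let $J$ be the set of genes with a repeated value among their $2N$ measurements. Under the hierarchical model, all sequences of $2N$ distinct values are equally likely, so (9) applies. Since $L\ge cmn^2/2$,

$$E|J|\le m\cdot2\binom N2\frac2L\le\frac{2mN^2}L\le\frac4c\Big(\frac Nn\Big)^2.$$

By (9), $E|R^*\setminus J|\le\alpha m$. Adding the two bounds proves (c). $\square$

**Proof of Corollary 2.** Take $N=4n\lceil C\sqrt m\,\rceil$. For $C$ large enough in terms of $\alpha$ and $\varepsilon$, the right side of (3) is at most $\varepsilon$ for all $m$. This gives the upper bound.

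For the lower bound, average the required comparison over the hierarchical model of Section 5. Theorem 3 gives

$$(1-\varepsilon)m\le\alpha m+4(N/n)^2/c,$$

so we may take $c_1=\frac12\sqrt{c(1-\alpha-\varepsilon)}$. $\square$

**Proof of Theorem 4.** Let $I$ be the set of null genes. For $i\in I$, let $\pi_i$ be the probability of at least one event in a given tissue, and put $v=\sum_{i\in I}\pi_i^2$. A nonempty report has size at least $r$, and it requires that no null gene have events in both tissues. Hence

$$r\cdot\mathrm{FDR}\le\sum_{i\in I}2\pi_i(1-\pi_i)\prod_{j\in I\setminus\{i\}}(1-\pi_j^2)\le2\Big(\sum_{i\in I}\pi_i\Big)e^{-v}\le2\sqrt{mv}\,e^{-v}\le\sqrt m.$$

The second inequality uses $1-\pi_i\le1-\pi_i^2$. This proves (a).

In the hierarchical model, every gene is non-null and no gene has events in both tissues. The variable $|D|$ is binomial with mean $2r$, so Chebyshev's inequality gives (b).

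For (c), put $a=2r/m\le1/2$. Then $ma^2=4/\alpha^2$ and $np\le-\log(1-a)\le2a$. Let $J$ be the set of genes with at least two events among all $2N$ measurements. A gene outside $J$ has either no event or one uniformly placed event, so (9) applies. With $D$ computed from $Y^{(n)}$,

$$E|J|\le\frac{m(Np)^2}2\le\frac{8(N/n)^2}{\alpha^2},\qquad E|D\cap J|\le m(np)(Np)\le\frac{16\,N/n}{\alpha^2}.$$

On the event $\{|R^*|\ge x\}$, the ratio in (9) is at least $1-|J|/x$. On the event $\{R^*=R(Y^{(n)})\ne\emptyset\}$, it is at least $1-|D\cap J|/r$. The probabilities of these events are therefore at most $\alpha+E|J|/x$ and $\alpha+E|D\cap J|/r$, respectively. This proves (c). $\square$
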